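# The Asymptotic Worst-Case Failure Probability of Robust Generalized Cross-Validation with Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_\lambda$ be the Tikhonov solution computed from $n$ noisy linear measurements, and let $\hat\lambda$ minimize the robust generalized cross-validation (RGCV) function, with robustness parameter $\gamma=\gamma_n$, over $\lambda\ge\alpha_n$. For uncorrelated errors and fixed $\gamma$, Lukas proved that a minimizer of the *expectation* of this function is asymptotically optimal for a robust risk. We determine what happens to $\hat\lambda$ itself. The errors are assumed only to be centred and uncorrelated, with a common variance and with squares obeying the weak law of large numbers. We impose spectral conditions that hold in Lukas's framework when $\gamma n\to\infty$ and the solution is nonzero. The largest possible probability that the inefficiency of $\hat\lambda$ exceeds a level $c$, bounded away from 1, is then $\min\{1,\gamma\Gamma(c)\}+o(1)$. Here $\Gamma(c)$ is an explicit spectral sum, and we require $\Gamma(c)+1/\gamma\to\infty$. Consequently, if the inefficiency $\mathcal I(\alpha_n)$ of the endpoint diverges, then $\hat\lambda$ is asymptotically optimal for all such errors if and only if $\gamma\log\mathcal I(\alpha_n)\to0$. The formula extends to correlated errors with bounded covariance. For eigenvalues $i^{-r}$, $r>1$, the search may cover all $\lambda\ge0$, and we find the constant in closed form.

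Subject Classifications: 65J20, 65J22, 62G08, 62J07

## 1 Introduction

Suppose that an element $f_0$ of a Hilbert space $W$ is to be recovered from data

$$y_i=L_if_0+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $L_i$ are bounded linear functionals and the errors have mean 0 and variance $\sigma^2$. Write $\mathbf Lf=(L_1f,\dots,L_nf)^T$. The regularized solution $f_\lambda$ minimizes

$$n^{-1}\|\mathbf Lf-y\|^2+\lambda\|Pf\|_W^2, \tag{1.1}$$

where $P$ is an orthogonal projection with finite dimensional null space $N(P)$. Examples include first kind integral equations, spline smoothing and ridge regression [16].

Define the influence matrix $A=A(\lambda)$ by $Ay=\mathbf Lf_\lambda$, and put $\mu_k=n^{-1}\operatorname{tr}A^k$. Generalized cross-validation (GCV) [2, 15] chooses $\lambda$ to minimize

$$V(\lambda)=n^{-1}\|(I-A)y\|^2/(1-\mu_1)^2 .$$

To guard against very small values of $\lambda$, the RGCV method of Robinson and Moyeed [14] and Lukas [8] minimizes

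$$\overline V(\lambda)=[\gamma+(1-\gamma)\mu_2]V(\lambda),\qquad 0<\gamma\le1 .$$

Let $R(\lambda)=n^{-1}\|\mathbf Lf_\lambda-\mathbf Lf_0\|^2$. For uncorrelated errors, $ER=b^2+v$, with $b^2=n^{-1}\|(I-A)\mathbf Lf_0\|^2$ and $v=\sigma^2\mu_2$. The target of RGCV is the robust risk $E\overline R=\gamma b^2+v$. On a search interval $\Lambda=[\alpha,\infty]$, the inefficiency of $\lambda$ is

$$\mathcal I(\lambda)=E\overline R(\lambda)\big/\min_\Lambda E\overline R .$$

The main result of [8], Theorem 4.2 there, assumes uncorrelated errors, fixed $\gamma$, polynomially decaying eigenvalues and a quadrature condition. It gives minimizers of $E\overline V$ whose inefficiency tends to 1. These cannot be computed from the data, and the theorem makes no statement about a minimizer $\hat\lambda$ of $\overline V$.

Later work on RGCV includes consistency of the criterion for independent errors [9], expected estimates under a model of correlated errors [10], and stability and asymptotic inefficiency for splines [11]. For GCV and unbiased risk estimation, the data-driven choice is treated in [1, 3, 4, 5, 6], always with independent errors. Signal detection without independence is studied in [13]. We know of no result that describes $\hat\lambda$ under the error assumption of [8].

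Here we give such a description, adding to that assumption only that $n^{-1}\|\varepsilon\|^2/\sigma^2\to1$ in probability. The assumptions of [8] on the operator are replaced by weaker conditions on the influence matrix (Assumptions 4.2 and 4.3). Let $h_i(\lambda)$ be the ordered eigenvalues of $2A-A^2$, and put

$$\Gamma(c)=\frac{\sigma^2}{n}\sum_{i=1}^n\max_{\lambda\in\Lambda}\frac{h_i(\lambda)}{\max\{E\overline R(\lambda),\,c\min_\Lambda E\overline R\}} .$$

Our main result, Theorem 4.1, applies when $\liminf c>1$ and $\Gamma(c)+1/\gamma\to\infty$. It states that

$$\Pr\{\mathcal I(\hat\lambda)>c\}\le\min\{1,\gamma\Gamma(c)\}+o(1)$$

for all such errors, with equality for some of them. The level $c$ may grow with $n$, so the formula describes the whole worst-case tail. The method of proof is that of the sharp multivariate Chebyshev inequalities of Marshall and Olkin [12]: an event is dominated by a quadratic form, and a discrete law attains the bound. The extremal laws depend on $n$ and on the problem.

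It follows that $\gamma\log n\to0$ makes $\hat\lambda$ asymptotically optimal for all such errors. If $\mathcal I(\alpha)\to\infty$, the exact condition is $\gamma\log\mathcal I(\alpha)\to0$ (Corollary 4.1). For every fixed $\gamma$, the estimate $\hat\lambda$ can then have diverging inefficiency while the expected estimate is optimal. Corollary 4.2 extends the formula to correlated errors.

Sections 2 and 3 contain the spectral representation and the finite sample estimates, and Section 4 proves the results above. It also shows that small $\gamma$ is not needed for the expected estimate, nor for $\hat\lambda$ under a fourth moment condition and $n\min ER/\sigma^2\to\infty$ (Theorem 4.2, which contains the theorem of [8]). The effect of $\gamma$ on the error of the regularized solution is bounded in Corollary 4.3. Section 5 evaluates $\Gamma(c)$ for power law eigenvalues.

## 2 Spectral representation of the RGCV function

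Assume that $m=\dim N(P)<n$ and $N(\mathbf L)\cap N(P)=\{0\}$. By [8, Section 2], there are an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$ and numbers $\infty\ge\bar\lambda_1\ge\dots\ge\bar\lambda_n\ge0$ such that

$$A(\lambda)u_i=a_iu_i,\qquad a_i=\bar\lambda_i/(\bar\lambda_i+\lambda).$$

The value $\bar\lambda_i=\infty$ occurs $m$ times and means $a_i\equiv1$. We extend $A$ and $V$ to $\lambda=0$ and $\lambda=\infty$ by continuity, and let $\hat\lambda$ be any measurable minimizer of $\overline V$ on $\Lambda$.

Put $w_i=1-a_i$, so that $h_i=1-w_i^2$. Then $a_i\le h_i\le2a_i$, and both $a_i$ and $h_i$ are nonincreasing in $i$ and in $\lambda$. Define $\theta_i=(\mathbf Lf_0,u_i)/\sigma$ and

$$T_k=\sum a_i^k=n\mu_k,\qquad B=\sum w_i^2\theta_i^2,\qquad D=\gamma B+T_2=nE\overline R/\sigma^2 .$$

The function $B$ is nondecreasing in $\lambda$. Let $\lambda_*$ minimize $D$ on $\Lambda$ and put $D_*=D(\lambda_*)$, so that $\mathcal I=D/D_*$. For $t\ge D_*$, let $\lambda_t^-$ and $\lambda_t^+$ be the smallest and largest points of $\{\lambda\in\Lambda:D\le t\}$. In this notation,

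$$\Gamma(c)=\sum_{i=1}^ng_i,\qquad g_i=\max_\Lambda\frac{h_i}{\max\{D,cD_*\}} .$$

Let $z_i=(\varepsilon,u_i)/\sigma$. If the errors are uncorrelated, then so are the $z_i$, and they have variance 1. Set

$$S=n^{-1}\sum z_i^2,\qquad X=\sum w_i^2\theta_iz_i,\qquad Y=\sum h_i(z_i^2-1).$$

Where $\mu_1<1$, put $\omega=[1+(1-\gamma)\mu_2/\gamma]/(1-\mu_1)^2$. Since $(1-\mu_1)^{-2}\ge1+2\mu_1\ge1+\mu_2$, we have $\omega\ge1+\mu_2/\gamma$. Also

$$\frac{n\overline V}{\sigma^2}=\gamma\omega\sum w_i^2(\theta_i+z_i)^2=\gamma\omega\Big(nS+B+2X-\sum h_iz_i^2\Big). \tag{2.1}$$

The function $\Phi=n\overline V/\sigma^2-\gamma nS$ has the same minimizers as $\overline V$. Substituting $\sum h_iz_i^2=2T_1-T_2+Y$ in (2.1) gives

$$\Phi=(1-\gamma)ST_2+\gamma\omega\big\{B+T_2+2X-Y+[2(S-1)-S\mu_1]T_1\big\}. \tag{2.2}$$

Finally, the numbers $\nu_i=w_i/(1-\mu_1)$ are nondecreasing in $i$ with average 1, and

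$$V=\sigma^2n^{-1}\sum\nu_i^2(\theta_i+z_i)^2. \tag{2.3}$$

## 3 Finite sample estimates

In this section $n$ is fixed, the errors are uncorrelated, and for some $\kappa\ge1$

$$1+T_1\le\kappa D\quad\text{on }\Lambda. \tag{3.1}$$

Constants $C$ depend only on $\kappa$, unless stated otherwise. Condition (3.1) remains true if $\gamma$ is increased. It implies $D_*\ge1/\kappa$ and

$$\sum h_i\le2\kappa D,\qquad g_i\le2\kappa/i,\qquad \sum h_i(\lambda_t^-)\le2\kappa t. \tag{3.2}$$

By the monotonicity of $B$,

$$D\le D_*+T_2\quad\text{for }\lambda\le\lambda_*. \tag{3.3}$$

**Lemma 3.1** *If $\delta=D(\lambda)/(\gamma n)\le1/(2\kappa)$, then at $\lambda$ we have $1\le\omega\le1+C\delta$ and*

$$|\Phi-D-\gamma\omega(2X-Y)|\le C(|S-1|+\delta)D .$$

**Proof** We have $\mu_2/\gamma\le\delta$ and $\mu_1\le\kappa\delta\le1/2$, which gives the bound on $\omega$. By (2.2), the expression inside the absolute value equals

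$$(1-\gamma)(S-1)T_2+(\omega-1)\gamma(B+T_2)+\gamma\omega[2(S-1)-S\mu_1]T_1 .$$

Now use $\gamma(B+T_2)\le D$, $T_1\le\kappa D$ and $S\mu_1\le\mu_1+|S-1|$. □

The linear term $X$ can be controlled uniformly with second moments alone. For the quadratic term $Y$ we will sometimes use the further condition

$$\operatorname{Var}(\varepsilon^TM\varepsilon)\le C_0\sigma^4\operatorname{tr}M^2\quad\text{for all symmetric }M. \tag{3.4}$$

It holds if any four errors are independent and $E\varepsilon_i^4/\sigma^4$ is bounded. It is not assumed in the main theorem.

**Lemma 3.2** *For every $t\ge D_*$,*

$$E\sup_{D\le t}|Y|\le4\kappa t,\qquad E\sup_\Lambda\Big(\frac{\gamma X}{\max\{D,t\}}\Big)^2\le C\gamma t^{-1/2}.$$

*If (3.4) holds, then also $E\sup_\Lambda(Y/\max\{D,t\})^2\le C't^{-1/2}$, where $C'$ depends only on $\kappa$ and $C_0$.*

**Proof** On $\{D\le t\}$ we have $|Y|\le\sum h_i(\lambda_t^-)(z_i^2+1)$, so the first bound follows from (3.2).

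Let a prime denote differentiation with respect to $\log\lambda$. Then

$$T_1'=-\sum a_iw_i,\qquad B'=2\sum a_iw_i^2\theta_i^2,\qquad X'=2\sum a_iw_i^2\theta_iz_i .$$

Hence $EX^2\le B$ and $EX'^2\le2|T_1'|B'$. On $[\lambda_t^-,\lambda_t^+]$ we have $B\le t/\gamma$, $T_2\le t$ and $1+T_1\le\kappa t$. On this interval,

$$\sup X^2\le X(\lambda_t^+)^2+2\int|XX'|\,d\log\lambda .$$

Applying the Cauchy–Schwarz inequality to the expectation and then to the integral, we obtain

$$E\sup_{D\le t}X^2\le\frac t\gamma\Big(1+\sqrt{8T_1(\lambda_t^-)}\Big)\le\frac{3\sqrt\kappa\,t^{3/2}}{\gamma}.$$

Use this with $2^kt$ in place of $t$ on the set where $2^{k-1}t\le\max\{D,t\}\le2^kt$, and sum over $k\ge1$. This proves the second bound.

Under (3.4), $EY^2\le4C_0T_2$ and $EY'^2\le4C_0\sum a_i^2w_i^4\le4C_0T_1'^2$. The same argument bounds $E\sup_{D\le t}Y^2$ by a constant times $t^{3/2}$, and the same summation gives the last claim. □

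The next result shows that $\Gamma(c)$ is, up to constants, the logarithm of the inefficiency of the left endpoint relative to $c$.

**Lemma 3.3** *Let $c\ge1$ and $\mathcal L=\max\{0,\log(\mathcal I(\alpha)/c)\}$. Then*

$$\frac{\mathcal L-\log(4\kappa+2)}{16\kappa}\le\Gamma(c)\le4\kappa\Big(1+\frac{\mathcal L}{\log2}\Big).$$

*Moreover, $\mathcal I(\alpha)\le1+\kappa n$.*

**Proof** Put $t=cD_*$, and let $k_0\ge1$ be the least integer with $D(\alpha)\le2^{k_0}t$. Then $\lambda^-_{2^{k_0}t}=\alpha$. Splitting $\Lambda$ as in the previous proof gives

$$g_i\le\sum_{k=1}^{k_0}\frac{h_i(\lambda^-_{2^kt})}{2^{k-1}t}.$$

By (3.2), $\Gamma(c)\le4\kappa k_0$, which proves the upper bound.

For the lower bound we may assume $\mathcal I(\alpha)\ge2c$. Then $T_2(\alpha)\ge D(\alpha)/2$ by (3.3). For each integer $i$ with $t\le2i\le T_2(\alpha)$, choose $\lambda\in[\alpha,\lambda_*]$ with $T_2=2i$. At this point, $\max\{D,t\}\le4i$ and

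$$2i=T_2\le i+a_iT_1\le i+4\kappa ia_i .$$

Thus $a_i\ge1/(4\kappa)$ and $g_i\ge1/(16\kappa i)$. Sum over $i$, using $\lceil t/2\rceil\le(\kappa+1/2)t$.

The last statement follows from (3.3) and $T_2\le n$. □

## 4 Asymptotic properties of the RGCV estimate

### 4.1 Framework for the asymptotic analysis

Now let $n\to\infty$. All quantities, including $\gamma$, $\alpha$ and the law of the error vector, may depend on $n$. We write $x_n\lesssim y_n$ for $x_n=O(y_n)$, and $x_n\approx y_n$ if also $y_n\lesssim x_n$.

**Assumption 4.1** The errors are uncorrelated, with mean 0 and variance $\sigma^2$, and $S=n^{-1}\|\varepsilon\|^2/\sigma^2\to1$ in probability.

We call such errors *admissible*. Examples are pairwise independent identically distributed sequences and stationary ergodic white noise, with no moments beyond the second. Without the condition on $S$, the errors could all vanish with probability $1-1/n$, and the data would then say nothing about $\sigma$.

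**Assumption 4.2** Inequality (3.1) holds with $\kappa$ independent of $n$, and $D_*=o(\gamma n)$.

The second part says that $\min_\Lambda(b^2+v/\gamma)=o(\sigma^2)$.

**Assumption 4.3** One of the following holds.

(a) $\mu_1(\alpha)\to0$.

(b) $\bar\lambda_n>0$, and $\bar\lambda_{\lceil\delta n\rceil}/\bar\lambda_n=O(1)$ for each $\delta\in(0,1)$.

Alternative (b) allows $\alpha=0$.

To compare these assumptions with [8], we recall the *operator framework* of [7, 8]. There $f_0$ and $\sigma$ are fixed and $L_if=Kf(x_i)$. The empirical distribution of the points $x_i\in[0,1]$ converges uniformly to a distribution $G$ whose density is bounded away from 0 and $\infty$. The operator $K:W\to L^2(G)$ is injective and compact with dense range, and the functionals $f\mapsto Kf(x)$ are uniformly bounded.

There is a basis $\psi_i$ of $W$, with $K\psi_i$ orthonormal, such that $P\psi_i=\tau_iK^*K\psi_i$. It is assumed that $\tau_i\approx i^r$ for $i>m$, where $r>1$. The space $W_\rho$ has norm

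$$\|f\|_\rho^2=\sum(1+\tau_i)^\rho(Kf,K\psi_i)_{L^2(G)}^2 .$$

In particular, $\|\cdot\|_1$ is equivalent to $\|\cdot\|_W$. For some $s\in(0,1-1/r)$, some $\rho_1,\dots,\rho_J\in[0,s]$ and some $d_n\to0$, it is assumed that

$$|(Kf,K\tilde f)_{L^2(G)}-n^{-1}(\mathbf Lf,\mathbf L\tilde f)|\le d_n\sum_{j=1}^J\|f\|_{\rho_j}\|\tilde f\|_{s-\rho_j},\qquad f,\tilde f\in W. \tag{4.1}$$

Finally, $f_0\in W_\beta$ with $s\le\beta\le2$ (for smoother $f_0$ take $\beta=2$), and $\alpha\to0$ with $d_n^2\alpha^{-(s+1)}\to0$.

Theorems 4.1, 4.3 and 4.5 of [7], restated in [8, (4.1), (4.2), (4.4)], give the uniform estimates

$$T_1\approx T_2\approx\lambda^{-1/r}\quad(\alpha\le\lambda\le1),\qquad \min\{1,\lambda^2\}\lesssim b^2\lesssim\min\{1,\lambda^\beta\}\quad(\lambda\ge\alpha). \tag{4.2}$$

The lower bound on $b^2$ requires $f_0\notin N(P)$.

**Proposition 4.1** *In the operator framework, suppose that $\gamma n\to\infty$ and that $f_0\ne0$ or $m\ge1$. Then Assumptions 4.2 and 4.3(a) hold. If $f_0\notin N(P)$, then $n\min_\Lambda ER\to\infty$. If $\alpha\le n^{-\epsilon}\lambda^*$ for some $\epsilon>0$, where $\lambda^*=n^{-r/(\beta r+1)}$, then $\log\mathcal I(\alpha)\approx\log n$.*

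In the excluded case, $\min E\overline R=0$ and the inefficiency is undefined.

**Proof** For $\lambda\le1$, (3.1) follows from (4.2). For $\lambda\ge1$ we have $T_1\lesssim1$, while either $D\ge m\ge1$ or $D\gtrsim\gamma n$. For each fixed $\lambda\in(0,1]$, (4.2) gives $\limsup D_*/(\gamma n)\lesssim\lambda^\beta$. Hence $D_*=o(\gamma n)$.

Choose $\alpha'=o(\alpha)$ with $d_n^2\alpha'^{-(s+1)}\to0$. Then $n\ge T_1(\alpha')\gtrsim\alpha'^{-1/r}$, and so $T_1(\alpha)\approx\alpha^{-1/r}=o(n)$.

If $f_0\notin N(P)$, then $nER\gtrsim n\lambda^2+\lambda^{-1/r}$ for $\lambda\le1$ and $nER\gtrsim n$ for $\lambda\ge1$. The minimum therefore diverges.

Lastly, $D_*\le D(\lambda^*)\lesssim(\lambda^*)^{-1/r}$ gives $\mathcal I(\alpha)\gtrsim n^{\epsilon/r}$, and Lemma 3.3 gives $\mathcal I(\alpha)\lesssim n$. □

The following lemma places $\hat\lambda$ in the region where Lemma 3.1 applies.

**Lemma 4.1** *Suppose that Assumptions 4.1–4.3 hold. In case (b), suppose also either that $\gamma\to0$, or that $\limsup\gamma<1$ and (3.4) holds with fixed $C_0$. Then $D(\hat\lambda)=o_P(\gamma n)$.*

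**Proof** Lemmas 3.1 and 3.2 give $\Phi(\lambda_*)=O_P(D_*)$. Therefore

$$\overline V(\hat\lambda)/(\gamma\sigma^2)\le\overline V(\lambda_*)/(\gamma\sigma^2)=1+o_P(1). \tag{4.3}$$

We first show that $\mu_1(\hat\lambda)=o_P(1)$. This is immediate in case (a).

In case (b), fix $\delta\in(0,1)$ and let $k=\lceil\delta n\rceil$. Let $\zeta$ be the component of $(z_i)_{i\ge k}$ in the direction of $(\theta_i)_{i\ge k}$, or 0 if the latter vector vanishes. Then $E\zeta^2\le1$ and

$$\sum_{i\ge k}(\theta_i+z_i)^2\ge nS-\sum_{i<k}z_i^2-\zeta^2. \tag{4.4}$$

By Markov's inequality, the right side exceeds $n/4$ with probability at least $1-2\delta-o(1)$. For $i\ge k$ and all $\lambda$,

$$\nu_i\ge\nu_k\ge\nu_n\bar\lambda_n/\bar\lambda_k\ge\bar\lambda_n/\bar\lambda_k .$$

Since $\delta$ is arbitrary, (2.3) gives $\sigma^2/\inf_\Lambda V=O_P(1)$. Now $\overline V\ge\mu_2V$ and $\mu_1^2\le\mu_2$, so (4.3) yields $\mu_1(\hat\lambda)^2=O_P(\gamma)$. This settles the case $\gamma\to0$.

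If (3.4) holds, the right side of (4.4) is $n-k+1+o_P(n)$. By monotonicity in $k$ and a finite grid of values of $\delta$, the left side is at least $n-k+1-o_P(n)$ uniformly in $1\le k\le n$. Also $\nu_n\lesssim\nu_{\lceil n/2\rceil}\le2$. Summation by parts in (2.3) now gives, uniformly in $\lambda$,

$$V/\sigma^2\ge n^{-1}\sum\nu_i^2-o_P(1)\ge1-o_P(1).$$

Then (4.3) implies $(1-\gamma)\mu_2(\hat\lambda)=o_P(1)$, which suffices when $\limsup\gamma<1$.

To finish, fix $\epsilon>0$. On $\{\lambda\in\Lambda:\mu_1\le\epsilon\}$, the sum $\sum h_iz_i^2$ is largest at the left endpoint, where its mean is at most $2\epsilon n$. Hence $\sum h_i(\hat\lambda)z_i^2=o_P(n)$. Lemma 3.2, with $\gamma$ replaced by 1 and $t=n$, gives $|X|\le o_P(1)(n+B)$ uniformly. By (2.1) and $\omega\ge1+\mu_2/\gamma$, at $\hat\lambda$ we have

$$\frac{\overline V}{\gamma\sigma^2}\ge(1-o_P(1))\Big(1+\frac{\mu_2}\gamma\Big)\Big(1+\frac Bn\Big)\ge(1-o_P(1))\Big(1+\frac D{\gamma n}\Big).$$

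Comparison with (4.3) completes the proof. □

### 4.2 Worst-case behaviour of RGCV as $n\to\infty$

We can now prove the main result.

**Theorem 4.1** *Suppose that Assumptions 4.2 and 4.3 hold. Let $c=c_n\ge1$ satisfy $\liminf c>1$ and $\Gamma(c)+1/\gamma\to\infty$, and put $\pi_n=\min\{1,\gamma\Gamma(c)\}$.*

*(i) For all admissible errors, $\Pr\{\mathcal I(\hat\lambda)>c\}\le\pi_n+o(1)$.*

*(ii) There are admissible errors for which $\Pr\{\mathcal I(\hat\lambda)>c\}=\pi_n+o(1)$, whichever minimizer $\hat\lambda$ is selected.*

**Proof** Write $\Gamma=\Gamma(c)$.

(i) Only those $n$ with $\gamma\Gamma<1$ need attention. Along them $2/\gamma\ge\Gamma+1/\gamma$, so $\gamma\to0$.

By Lemma 4.1, there is a sequence $\delta_n\to0$ such that $\Lambda_0=\{D\le\delta_n\gamma n\}$ contains $\lambda_*$, and contains $\hat\lambda$ with probability tending to 1. Lemma 3.2 with $t=D_*$ gives $\sup\gamma|X|/D=O_P(\gamma^{1/2})$. By Lemma 3.1, uniformly on $\Lambda_0$,

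$$\Phi=(1+o_P(1))D-\omega\gamma Y,\qquad \omega=1+o(1). \tag{4.5}$$

Fix $\eta\in(0,1/2)$. On the part of $\Lambda_0$ where $D\le2D_*/\eta$, the first bound of Lemma 3.2 gives $\sup\gamma|Y|/D=O_P(\gamma)$. There $\Phi=(1+o_P(1))D$ uniformly. Since $\liminf c>1$, with probability tending to 1 no point of this part with $D>cD_*$ minimizes $\Phi$, and $\Phi(\lambda_*)<2D_*$.

It remains to consider the points of $\Lambda_0$ with $D>\max\{c,2/\eta\}D_*$. Define

$$Z=\gamma\sum g_iz_i^2,\qquad\text{so that}\qquad EZ=\gamma\Gamma .$$

At each of these points $h_i\le g_iD$ for all $i$, and so $\gamma Y\le ZD$. Suppose that $Z\le1-2\eta$. Outside an event of probability $o(1)$, (4.5) then gives

$$\Phi\ge\eta D>2D_*>\Phi(\lambda_*)$$

at all these points. Markov's inequality therefore yields

$$\Pr\{\mathcal I(\hat\lambda)>c\}\le\gamma\Gamma/(1-2\eta)+o(1).$$

Since $\eta$ is arbitrary, (i) follows.

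(ii) We construct errors in which one randomly chosen spectral coefficient is just large enough to move the minimizer. Put $H=(\Gamma+1/\gamma)^{1/2}\to\infty$. Let $\lambda_i^\circ$ attain the maximum defining $g_i$, and set

$$\mathcal J=\{i:\ i\le n/H,\quad g_i\ge H/(\gamma n),\quad D(\lambda_i^\circ)>HcD_*\}.$$

We first show that the indices outside $\mathcal J$ are negligible. By (3.2), those violating the first condition contribute at most $2\kappa H$ to $\Gamma$. Those violating the second contribute at most

$$\sum_{i=1}^n\min\Big\{\frac{2\kappa}i,\frac H{\gamma n}\Big\}\le\sum_{i=1}^n\Big(\frac{2\kappa H}{i\gamma n}\Big)^{1/2}\le\Big(\frac{8\kappa H}\gamma\Big)^{1/2}.$$

Those violating the third satisfy $g_i\le h_i(\lambda^-_{HcD_*})/(cD_*)$, and so contribute at most $2\kappa H$. Since $\gamma H^2=1+\gamma\Gamma$, it follows that

$$\gamma\sum_{i\notin\mathcal J}g_i=o(1+\gamma\Gamma). \tag{4.6}$$

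Now put

$$\eta=H^{-1/8},\qquad \vartheta=1/\max\{1,\gamma\Gamma\},\qquad q_i=\gamma g_i/(1+\eta).$$

Let $\iota$ be a random index with $\Pr\{\iota=i\}=\vartheta q_i$ for $i\in\mathcal J$, and $\iota=0$ otherwise. These probabilities sum to at most 1, and (4.6) gives $\Pr\{\iota\ne0\}=\pi_n-o(1)$. Define

$$z_i^2=\begin{cases}1-\vartheta+\mathbf 1\{\iota=i\}/q_i,&i\in\mathcal J,\\ 1,&i\notin\mathcal J.\end{cases} \tag{4.7}$$

Give the $z_i$ independent symmetric signs, independent of $\iota$, and let $\varepsilon=\sigma\sum z_iu_i$. Then $Ez_i^2=1$, so $\varepsilon$ has mean 0 and covariance $\sigma^2I$. The first two conditions defining $\mathcal J$ give $|S-1|\le3/H$. Hence these errors are admissible.

Suppose that $\iota=i\ne0$, and write $D^\circ=D(\lambda_i^\circ)$. Then

$$HcD_*<D^\circ=h_i(\lambda_i^\circ)/g_i\le\gamma n/H .$$

By (4.7),

$$\gamma Y=(1+\eta)\frac{h_i}{g_i}-\gamma\vartheta\sum_{j\in\mathcal J}h_j .$$

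Since $\gamma\vartheta=\min\{\gamma,1/\Gamma\}\le2/H^2$, the subtracted term is at most $4\kappa D/H^2$. Also $h_i/g_i\le\max\{D,cD_*\}$. Lemma 3.2, with $t=HcD_*\ge H/\kappa$, gives $\gamma|X|\le O_P(H^{-1/4})\max\{D,t\}$ uniformly on $\Lambda$.

Apply Lemma 3.1 with $\delta\le1/H$. On the event $\iota\ne0$, uniformly on $\{D\le D^\circ\}$, we obtain

$$\Phi=D-(1+\eta)h_\iota/g_\iota+O_P(H^{-1/4})D^\circ .$$

In particular,

$$\Phi(\lambda_\iota^\circ)=-\big(\eta+O_P(H^{-1/4})\big)D^\circ .$$

At every point with $D\le cD_*$, on the other hand,

$$\Phi\ge-2cD_*-O_P(H^{-1/4})D^\circ\ge-O_P(H^{-1/4})D^\circ .$$

Now $H^{-1/4}=o(\eta)$. Thus, when $\iota\ne0$ and outside an event of probability $o(1)$, no point with $D\le cD_*$ minimizes $\Phi$. This gives $\Pr\{\mathcal I(\hat\lambda)>c\}\ge\pi_n-o(1)$, and (i) gives the reverse inequality. □

Combining the theorem with Lemma 3.3 gives the condition for asymptotic optimality.

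**Corollary 4.1** *Suppose that Assumptions 4.2 and 4.3 hold.*

*(i) If $\gamma\log(2\mathcal I(\alpha))\to0$, and in particular if $\gamma\log n\to0$, then $\mathcal I(\hat\lambda)\to1$ in probability for all admissible errors.*

*(ii) If $\mathcal I(\alpha)\to\infty$, then the condition $\gamma\log\mathcal I(\alpha)\to0$ is also necessary for this conclusion.*

*(iii) If $\gamma\log\mathcal I(\alpha)\to\infty$, then for each $\delta\in(0,1)$ there are admissible errors with $\Pr\{\mathcal I(\hat\lambda)>\mathcal I(\alpha)^{1-\delta}\}\to1$.*

**Proof** Apply Theorem 4.1 and Lemma 3.3. Take an arbitrary fixed $c>1$ for (i), $c=2$ for (ii), and $c=\mathcal I(\alpha)^{1-\delta}$ for (iii). □

Under the hypotheses of Proposition 4.1, including $\alpha\le n^{-\epsilon}\lambda^*$, the necessary and sufficient condition is therefore $\gamma\log n\to0$.

The errors need not be uncorrelated or have equal variances. In the next result, $\mathcal I$ and $\Gamma$ are still defined from the function $\gamma b^2+\sigma^2\mu_2$.

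**Corollary 4.2** *Fix $\chi\ge1$. Replace the admissible errors by all errors with mean 0, $\operatorname{Cov}(\varepsilon)\preceq\chi\sigma^2I$ and $S\to1$ in probability. Then Theorem 4.1 holds with $\pi_n=\min\{1,\chi\gamma\Gamma(c)\}$, and Corollary 4.1 holds unchanged.*

**Proof** The parts of Lemmas 3.2 and 4.1 that do not involve (3.4) use the covariance only through upper bounds on second moments of linear forms in $z$. They remain valid with constants depending on $\chi$. In part (i) of the theorem we now have $EZ\le\chi\gamma\Gamma$.

In part (ii), take $\vartheta=1/\max\{1,\chi\gamma\Gamma\}$ and $\Pr\{\iota=i\}=\chi\vartheta q_i$, and keep (4.7). Then $Ez_i^2\le1-\vartheta+\chi\vartheta\le\chi$, and the rest of the proof is the same. □

### 4.3 Optimality without a small robustness parameter

The failure in Corollary 4.1(iii) disappears if $\overline V$ is replaced by its expectation, or if (3.4) holds. Part (b) below is an analogue for RGCV of Li's theorem for GCV [6]; compare also the consistency result in [9].

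**Theorem 4.2** *Suppose that Assumption 4.2 holds.*

*(a) Let the errors be uncorrelated, and suppose that $\mu_1(\alpha)\to0$ or $\limsup\gamma<1$. Then every minimizer $\lambda_{\overline V}$ of $E\overline V$ on $\Lambda$ satisfies*

$$\mathcal I(\lambda_{\overline V})=1+O\big(D_*/(\gamma n)\big)\to1 .$$

*(b) Let the errors be admissible and satisfy (3.4) with fixed $C_0$, and suppose that $n\min_\Lambda ER/\sigma^2\to\infty$. Suppose that Assumption 4.3(a) holds, or that Assumption 4.3(b) holds and $\limsup\gamma<1$. Then $\mathcal I(\hat\lambda)\to1$ in probability.*

*Part (b) remains true if $\gamma$ is replaced, in both $\overline V$ and $\mathcal I$, by any data-dependent $\hat\gamma\in[\gamma,1]$. Under Assumption 4.3(b), $\hat\gamma$ must be bounded away from 1.*

**Proof** (a) Formula (2.2) is affine in $(S,X,Y)$, whose mean is $(1,0,0)$. The proof of Lemma 3.1 therefore gives

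$$|E\Phi-D|\le CD^2/(\gamma n)\quad\text{when }D/(\gamma n)\le1/(2\kappa). \tag{4.8}$$

In particular, $E\overline V(\lambda_*)=\gamma\sigma^2(1+o(1))$. By (2.3), $EV\ge\sigma^2(1+B/n)$ everywhere. Hence at $\lambda_{\overline V}$ we have $B/n\to0$ and $(1-\gamma)\mu_2/\gamma\to0$.

Under either hypothesis it follows that $\mu_2(\lambda_{\overline V})\to0$, and so $D(\lambda_{\overline V})=o(\gamma n)$. Using (4.8) at $\lambda_{\overline V}$ and at $\lambda_*$ gives first $\mathcal I(\lambda_{\overline V})\to1$, and then the stated rate.

(b) Apply Lemma 3.2 with $\gamma$ replaced by 1 and $t=\min_\Lambda(B+T_2)\to\infty$. This gives

$$\sup_\Lambda\frac{2|X|+|Y|}{B+T_2}=o_P(1).$$

Since $\gamma(B+T_2)\le D$, Lemmas 3.1 and 4.1 show that $\Phi=(1+o_P(1))D$ at both $\hat\lambda$ and $\lambda_*$. The result follows from $\Phi(\hat\lambda)\le\Phi(\lambda_*)$.

For the last statement, note that increasing $\gamma$ increases $D$ and decreases both $D/\gamma$ and $\overline V/\gamma$. So Assumption 4.2 persists with $\hat\gamma$, as does the bound (4.3) on the minimum of $\overline V/(\gamma\sigma^2)$. Lemma 3.1 holds for each realization, and the remaining random bounds used above and in Lemma 4.1 do not involve $\gamma$. □

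By Proposition 4.1, part (a) contains Theorem 4.2 of [8].

### 4.4 Error of the regularized solution

The results above concern the robust risk evaluated at $\hat\lambda$. They also control the actual error of $f_{\hat\lambda}$.

**Corollary 4.3** *Let the errors be admissible, and suppose that Assumption 4.2 holds and $\mathcal I(\hat\lambda)\to1$ in probability.*

*(i) If $\gamma\to0$, then $R(\hat\lambda)\le(1+o_P(1))\min_\Lambda(b^2+v/\gamma)$.*

*(ii) In the operator framework, let $1\le\beta\le2$, $f_0\notin N(P)$ and $\ell=(\gamma n)^{-r/(\beta r+1)}\ge\alpha$. Then for $0\le\rho\le1$,*

$$\|f_{\hat\lambda}-f_0\|_\rho^2=O_P(\ell^{\beta-\rho}).$$

**Proof** We may work on the event $D(\hat\lambda)\le2D_*$. On this event $\hat\lambda\ge\lambda^-_{2D_*}$, so (3.2) gives

$$\sum a_i(\hat\lambda)z_i^2=O_P(D_*). \tag{4.9}$$

(i) The triangle inequality gives $\sqrt{nR}/\sigma\le\sqrt B+(\sum a_i^2z_i^2)^{1/2}$. Now use (4.9) and $B(\hat\lambda)\le(1+o_P(1))D_*/\gamma$.

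(ii) Assumption 4.2 implies $\gamma n\to\infty$, so $\ell\to0$. Put

$$N_\lambda(f)^2=n^{-1}\|\mathbf Lf\|^2+\lambda\|Pf\|_W^2,\qquad \mathcal E(f)=\|f\|_0^2+\ell\|Pf\|_W^2 .$$

Since $(\ell+\ell\tau)^\rho\le1+\ell\tau$, we have $\ell^\rho\|f\|_\rho^2\le\mathcal E(f)$ for $0\le\rho\le1$. By (4.1),

$$|N_\ell(f)^2-\mathcal E(f)|\le Jd_n\ell^{-s/2}\mathcal E(f),$$

and $d_n\ell^{-s/2}\to0$. Thus for large $n$,

$$\ell^\rho\|f\|_\rho^2\le2N_\ell(f)^2,\qquad f\in W,\quad0\le\rho\le1. \tag{4.10}$$

By (4.2), $D_*\le D(\ell)\lesssim\ell^{-1/r}=\gamma n\ell^\beta$. Hence $b^2(\hat\lambda)\lesssim\ell^\beta$ and $\ell\lesssim\hat\lambda<\infty$.

Write $f_{\hat\lambda}-f_0=e_1+e_2$, where $f_0+e_1$ and $e_2$ solve (1.1) with parameter $\hat\lambda$ and with data $\mathbf Lf_0$ and $\varepsilon$, respectively. The normal equation for $e_2$ and (4.9) give

$$N_\ell(e_2)^2\lesssim N_{\hat\lambda}(e_2)^2=n^{-1}\varepsilon^TA(\hat\lambda)\varepsilon=O_P(\ell^\beta).$$

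The normal equation for $f_0+e_1$ gives $N_{\hat\lambda}(e_1)^2=-\hat\lambda(Pf_0,Pe_1)_W$. Therefore, by (4.10),

$$\|Pe_1\|_W^2\le\|f_0\|_\beta\|e_1\|_{2-\beta}\lesssim\ell^{\beta/2-1}N_\ell(e_1).$$

Since $n^{-1}\|\mathbf Le_1\|^2=b^2(\hat\lambda)$, it follows that $N_\ell(e_1)^2\lesssim\ell^\beta+\ell^{\beta/2}N_\ell(e_1)$. So $N_\ell(e_1)^2\lesssim\ell^\beta$, and (4.10) completes the proof. □

In these bounds, a small robustness parameter has the effect of reducing the sample size from $n$ to $\gamma n$.

## 5 An example with explicit constants

Let $\bar\lambda_i=i^{-r}$ for $i=1,\dots,n$, where $r>1$. Take $\alpha=0$, so that the search is unrestricted and $\mathcal I(0)=n/D_*$. Define

$$h(x)=\frac{1+2x^r}{(1+x^r)^2},\qquad \phi_r=\int_0^\infty\frac{dx}{(1+x^r)^2}=\frac{(r-1)\pi}{r^2\sin(\pi/r)},\qquad C_r=\frac{\max_{x>0}xh(x)}{\phi_r}.$$

Differentiation shows that the maximum occurs at $x^r=(3+\sqrt{8r+1})/(4(r-1))$. For $r=6$, the decay rate in the simulations of [8], this gives $C_6=16/(5\pi2^{1/6})=0.907\ldots$

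**Proposition 5.1** *In this example, suppose that $1\le D_*=o(\gamma n)$. Then Assumptions 4.2 and 4.3(b) hold. If $c\ge1$ and $\mathcal L=\log(n/(cD_*))\to\infty$, then $\Gamma(c)/\mathcal L\to C_r$.*

**Proof** Assumption 4.3(b) is clear. Put $N=\lambda^{-1/r}$. Then $T_1\lesssim\min\{N,n\}$. Also $a_i\ge1/2$ for $i\le N$, and $D\ge1$, so $D\ge\min\{N,n\}/8$. This proves (3.1).

Put $t=cD_*$ and $M=\mathcal L^{1/2}$. The indices $i\le Mt$ contribute at most $M$ to $\Gamma(c)$. By (3.2), the indices $i>n/M$ contribute at most $2\kappa M$. It therefore suffices to show that $ig_i\to C_r$ uniformly for $Mt<i\le n/M$.

Write $x=i/N$, so that $h_i=h(x)$. First let $x$ lie in a compact subset of $(0,\infty)$. Then $N/t\to\infty$ and $N/n\to0$, so comparison with the integral gives $T_2/N\to\phi_r$ uniformly. In particular $T_2>D_*$, so $\lambda<\lambda_*$, and (3.3) yields $\max\{D,t\}/N\to\phi_r$. Hence, uniformly on the compact set,

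$$ih_i/\max\{D,t\}\to xh(x)/\phi_r .$$

For all $x$ we have $ih_i/D\le8\max\{xh(x),1/M\}$. Since $xh(x)\to0$ as $x\to0$ and as $x\to\infty$, the remaining values of $x$ do not affect the maximum. □

For instance, suppose that $\min ER/\sigma^2=n^{-p+o(1)}$ with $0<p<1$, and that $\gamma\log n\to\gamma_0\in(0,\infty)$. Since $\gamma ER\le E\overline R\le ER$, we have $D_*=n^{1-p+o(1)}$. Theorem 4.1 and Proposition 5.1 then show that, for each $0\le a<p$, the largest limit of $\Pr\{\mathcal I(\hat\lambda)>2n^a\}$ over admissible errors is

$$\min\{1,\;C_r\gamma_0(p-a)\}.$$
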